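# Exact Error-Probability Loss in Wavelet Models with Non-Gaussian Noise and Adaptation for Almost Every Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wavelet coefficients obeying the Lipschitz decay bound with exponent γ and radius C are observed in i.i.d. noise having a density with unbounded support. The loss is the average probability that the error in a coefficient exceeds a fixed level. We find the least loss of hard and soft thresholding with its exact asymptotic constant and characterize all asymptotically optimal thresholds. We also find the minimax loss over all randomized estimators, which is smaller by a constant factor. One estimator, using neither γ, C, nor the noise density, attains it asymptotically for every γ and all C outside a set of Hausdorff dimension at most 1/2. For Gaussian noise, no estimator does so for all C.

Kudryavtsev and Shestakov [1] studied wavelet thresholding of a signal with Lipschitz exponent γ, sampled at $2^J$ points, under a loss based on error probabilities. For symmetric noise with a sufficiently regular density, they placed the least loss between constant multiples of

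$$2^{-\frac{2\gamma J}{2\gamma+1}}g_1(J)^{-\frac1{\gamma+1/2}}\quad\text{and}\quad 2^{-\frac{2\gamma J}{2\gamma+1}}g_2(J)^{-\frac1{\gamma+1/2}},$$

where $g_1\to\infty$ and $g_2\to0$. Their thresholds depend on γ and on the noise distribution. They also treated Gaussian noise [2], inverse problems [3], and integral error probabilities [4]. We know of no earlier exact constant, or adaptive estimator attaining one, for this problem.

This paper closes the gap in [1] without symmetry or regularity assumptions on the density (Theorem 1). The exact answer shows that, in the worst case, thresholding is asymptotically no better than discarding the data. We therefore determine the minimax loss over all estimators (Theorem 2) and attain it, for almost every radius, without knowing the class or the noise (Theorem 3). For Gaussian noise, exceptional radii are unavoidable. At the resonant radii defined below, the same estimator pays the least possible price for adaptation (Theorem 4).

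Several ingredients come from earlier work. Zeytinoglu and Mintz [5] solved the one-coefficient problem for Gaussian noise and for symmetric unimodal densities with monotone likelihood ratio. The reduction of a hyperrectangle to its coordinates is standard [6]. Level-by-level empirical Bayes methods give exact adaptation under quadratic loss and Gaussian noise [7], and confidence sets for a mixing distribution are used in [8]. Our use of Chebyshev polynomials is related to [9, 10], and moment-matching lower bounds go back to [11, 12].

## 1. THE MODEL AND THE LOSS FUNCTION

We observe

$$Y_{j,k}=\mu_{j,k}+W_{j,k},\qquad j=0,\dots,J-1,\quad k=0,\dots,2^j-1.$$

The $W_{j,k}$ are independent copies of a variable $W$ with density $h$. The only condition on $h$ is that $Q(x)=\mathrm P(|W|>x)>0$ for all $x$. Put

$$\omega(d)=\sup_{|v|\le d}\|h(\cdot-v)-h\|_1.$$

For every density, $\omega(d)\to0$ as $d\to0$.

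For a sufficiently regular wavelet, the coefficients of a signal with Lipschitz exponent $\gamma>0$ satisfy [1, 13]

$$|\mu_{j,k}|\le a_j:=C\,2^{J/2-js},\qquad s=\gamma+1/2.\tag{1}$$

The argument of [1] uses the signal class only through this bound and its attainability. We accordingly take as our class the set $\Theta_J(C)$ of all arrays satisfying (1), and call $C>0$ its *radius*. All exact constants refer to this class. Balls in the usual Hölder norm are treated in Section 6.

Fix $\varepsilon>0$. For an estimator $\tilde\mu$, possibly randomized, define

$$R_J(\tilde\mu;C)=\sup_{\mu\in\Theta_J(C)}2^{-J}\sum_{j,k}\mathrm P(|\tilde\mu_{j,k}-\mu_{j,k}|>\varepsilon),\qquad R_J^*(C)=\inf_{\tilde\mu}R_J(\tilde\mu;C).$$

A sequence of estimators is *asymptotically minimax at $C$* if $R_J(\tilde\mu;C)\sim R_J^*(C)$. Limits are taken as $J\to\infty$ with $h,\gamma,C,\varepsilon$ fixed. The signs $\sim$ and $\asymp$ mean, respectively, that a ratio tends to one and that it stays between positive constants.

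We use the definition of $a_j$ for all integers $j$. Let $j_*$ be the least integer with $a_{j_*}\le\varepsilon$, and write

$$j_*=\left\lceil\frac{J+2\log_2(C/\varepsilon)}{2\gamma+1}\right\rceil,\qquad n_J=2^{j_*},\qquad v_J=2^{-J}n_J\asymp2^{-\frac{2\gamma J}{2\gamma+1}}.$$

Throughout, $J$ is large enough that $1\le j_*\le J-1$. Summing a geometric progression gives, for every $A>0$,

$$\sum_{j:\,a_j>A}2^j\le2n_J(\varepsilon/A)^{1/s}.\tag{2}$$

## 2. HARD AND SOFT THRESHOLDING

Let $R_J^{(h)}(T)$ and $R_J^{(s)}(T)$ be the losses of the rules $y\mathbf 1(|y|>T)$ and $\operatorname{sgn}(y)(|y|-T)_+$, with a common threshold $T\ge0$. Set

$$D_J^{(h)}(T)=\sum_{j=j_*}^{J-1}2^jQ(T-a_j),\qquad D_J^{(s)}(T)=(2^J-n_J)Q(T+\varepsilon).$$

Taking $\mu=0$ shows that both losses are at least $Q(T+\varepsilon)/2$. The same lower bound holds for both quantities $2^{-J}D_J(T)$. Hence either of the conditions $R_J(T_J)\to0$ and $D_J(T_J)=O(n_J)$ forces $T_J\to\infty$, and it suffices to consider $T>2\varepsilon$.

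Begin with hard thresholding of a coefficient whose true value is $x$. If $\varepsilon<x\le T-\varepsilon$, an error is certain: zero is too far from $x$, and the observation is retained only if $|W|>\varepsilon$. Such an $x$ is allowed at every level $j<j_*$.

If $|x|\le\varepsilon$, an error occurs exactly when $|x+W|>T$. For $j\ge j_*$, the supremum of its probability over $|x|\le a_j$ is at most $Q(T-a_j)$. Taking $x=\pm a_j$ shows that it is at least half that number. Thus

$$n_J-1+\tfrac12D_J^{(h)}(T)\le2^JR_J^{(h)}(T)\le n_J-1+D_J^{(h)}(T).\tag{3}$$

Under soft thresholding, the error probability is $Q(T+\varepsilon)$ for $|x|\le\varepsilon$. For $|x|>\varepsilon$, it is $1-\mathrm P(|W-T\operatorname{sgn}x|\le\varepsilon)$, which is at least as large. Therefore

$$2^JR_J^{(s)}(T)=(n_J-1)\Bigl(1-\min_\pm\mathrm P(|W\pm T|\le\varepsilon)\Bigr)+D_J^{(s)}(T).\tag{4}$$

The minimum in (4) tends to zero as $T\to\infty$. For fixed $J$, so do the positive quantities $D_J(T)$. Relations (3) and (4) now give the first result.

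**Theorem 1.** *In the model of Section 1, for all large $J$,*

$$\inf_TR_J^{(h)}(T)=2^{-J}(n_J-1),$$

*and no finite threshold attains this infimum. Also, $\inf_TR_J^{(s)}(T)\sim v_J$. For either rule and any sequence $T_J$,*

$$R_J(T_J)\asymp v_J\iff D_J(T_J)=O(n_J),\qquad R_J(T_J)\sim v_J\iff D_J(T_J)=o(n_J).$$

This removes $g_1$ and $g_2$ from both theorems of [1]. It also shows that arbitrarily large thresholds are asymptotically optimal. The upper bounds on the threshold in [1] should thus be read as points beyond which nothing is gained in order. Note that $2^{-J}(n_J-1)$ is exactly the loss of the zero estimator.

## 3. ARBITRARY ESTIMATORS

Define the minimax loss for one coefficient by

$$p(a)=p_h(a)=\inf_\delta\sup_{|x|\le a}\mathrm P(|\delta(x+W)-x|>\varepsilon),$$

where δ ranges over randomized rules. This function is nondecreasing and vanishes for $a\le\varepsilon$. For any other density $g$, we have $|p_h-p_g|\le\|h-g\|_1$. The rules $\delta(y)=y-t$ give

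$$p(a)\le q:=1-\sup_t\mathrm P(|W-t|\le\varepsilon)<1.$$

A prior π with finitely many atoms $x_i$ and weights $\pi_i$ has Bayes loss

$$B(\pi)=1-\int\max_S\sum_{i\in S}\pi_ih(y-x_i)\,dy,\tag{5}$$

where $S$ ranges over the sets of atoms of diameter at most $2\varepsilon$. Moreover,

$$p(a)=\sup\{B(\pi):\ \pi\text{ has finite support in }[-a,a]\}.\tag{6}$$

To see this, restrict the rules to take values in $[-a,a]$, which loses nothing. They form a weak-* compact convex subset of the dual of $L^1(\mathbf R;C[-a,a])$. The risk is affine in the rule and in the prior. It is lower semicontinuous in the rule, because $t\mapsto\mathbf 1(|t-x|>\varepsilon)$ is an increasing limit of continuous functions. The Kneser–Fan minimax theorem [14] permits interchanging infimum and supremum under these conditions.

We have $p(a)>0$ for large $a$. Indeed, the difference of two independent copies of $W$ is symmetric and unbounded, so $\int h(y)h(y-d)\,dy>0$ for some $d>2\varepsilon$. The uniform prior on $\pm d/2$ then has positive Bayes loss.

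We next show that $p$ can jump only at multiples of ε. More precisely, for every positive integer $m$,

$$0\le p(b)-p(a)\le\omega(b-a),\qquad(m-1)\varepsilon<a\le b\le m\varepsilon.\tag{7}$$

Suppose the atoms of a prior are moved by at most $d$, and pairs more than $2\varepsilon$ apart remain so. No new sets $S$ appear in (5), so $B$ decreases by at most $\omega(d)$. Multiplying finitely many atoms by a factor slightly below one is such a move. By (6), $p$ is therefore left-continuous, and it suffices to prove (7) for $b<m\varepsilon$.

Let τ fix the endpoints of $[(m-1)\varepsilon,m\varepsilon]$, send $b$ to $a$, and be linear between these points. Extend it to the line by $\tau(2k\varepsilon-x)=2k\varepsilon-\tau(x)$, $k\in\mathbf Z$. Then τ is odd and strictly increasing, and

$$\tau(x+2\varepsilon)=\tau(x)+2\varepsilon,\qquad|\tau(x)-x|\le b-a.$$

It maps $[-b,b]$ onto $[-a,a]$ and preserves the relation $|x-x'|>2\varepsilon$. Applying it to the priors in (6) proves (7).

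Now return to the array. Applying nearly minimax scalar rules to each coefficient gives $R_J^*(C)\le2^{-J}\sum_{j=0}^{J-1}2^jp(a_j)$. For the reverse inequality, take a product of nearly least favorable priors from (6). The posterior of $\mu_{j,k}$ then depends only on $Y_{j,k}$, so the Bayes losses add.

To express the sum asymptotically, put

$$\Phi(u)=\sum_{l\in\mathbf Z}2^lp(2^{-ls}u),\qquad u>0.$$

This function is finite, positive, nondecreasing and left-continuous. It satisfies $\Phi(2^su)=2\Phi(u)$ and $\Phi(\varepsilon)\le q$. In $\Phi(a_0)$, the terms with $l<0$ total at most one and those with $l\ge J$ vanish. Since $2^{-s}\varepsilon<a_{j_*}\le\varepsilon$, we obtain the following.

**Theorem 2.** *In the model of Section 1,*

$$R_J^*(C)=2^{-J}\sum_{j=0}^{J-1}2^jp(a_j)\sim2^{-J}\Phi(C2^{J/2})=v_J\Phi(a_{j_*}),$$

*where $0<\Phi(\varepsilon)/2\le\Phi(a_{j_*})\le q<1$. In particular, hard and soft thresholding with a common threshold achieve the minimax order but never the minimax constant.*

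## 4. UNKNOWN REGULARITY AND UNKNOWN NOISE

Because $p$ may jump, an adaptive estimator must decide on which side of a multiple of ε the number $a_j$ lies. The relevant resolution is

$$\Delta_J=(\ln J/J)^2.$$

For a positive integer $m$, put

$$d_J(m)=\min\{m\varepsilon-a_j:\ j\in\mathbf Z,\ a_j\le m\varepsilon\}.$$

For a given γ, call $C$ *regular* if $d_J(m)/\Delta_J\to\infty$ for every $m$.

**The estimator.** Let $\hat h$ be the histogram density of the observations at level $J-1$, with bins $[i/J,(i+1)/J)$. Let

$$\mathcal B=\{i\varepsilon/J^2:\ i=J^2,\dots,J^3\}.$$

For each of the countably many values $g$ of $\hat h$ and each $b\in\mathcal B$, fix a rule $\delta_{g,b}$ whose maximal error probability on $[-b,b]$, under noise density $g$, is at most $p_g(b)+1/J$.

Call a level *active* if $\sqrt J\le j\le J-\sqrt J$. At all other levels set $\hat\mu_{j,k}=0$. For an active level, put

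$$\ell=\min(j,J-j),\qquad K=\Bigl\lceil\frac{\ell}{20\log_2\ell}\Bigr\rceil,\qquad\mathcal F_j=\{r/K^2:\ r\in\mathbf Z,\ |r|\le2K\}.$$

Write $\chi_G$ for the characteristic function of a distribution $G$, and let $\hat\chi_j(t)=2^{-j}\sum_ke^{itY_{j,k}}$. Let $\mathcal G_j$ consist of the distributions $G$ on $[-K,K]$ such that

$$|\hat\chi_{J-1}(t)\chi_G(t)-\hat\chi_j(t)|<2^{-\ell/3}\quad\text{for all }t\in\mathcal F_j.$$

Define

$$U_j(b)=\sup_{G\in\mathcal G_j}G(|x|>b),\qquad\sup\varnothing=0.$$

This is a lower semicontinuous function of finitely many statistics, and so is measurable.

If $U_j(\varepsilon)\le1/K$, estimate the whole level by zero. Otherwise, let $\hat b_j$ be the smallest minimizer of $p_{\hat h}(b)+U_j(b)$ over $\mathcal B$, and set

$$\hat\mu_{j,k}=\delta_{\hat h,\hat b_j}(Y_{j,k}),$$

with independent randomizations. The construction uses only $J$, ε and the data. All bounds below are uniform in $\mu\in\Theta_J(C)$.

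**Estimation of the noise.** The $L^1$ bias of $\hat h$ is at most $\omega(a_{J-1})+2\omega(1/J)$. Each of the $2J^2$ bins in $[-J,J)$ contributes at most $2^{-(J-1)/2}$ to $\mathrm E\|\hat h-\mathrm E\hat h\|_1$. The remaining bins together contribute at most $2Q(J-a_{J-1})$. Since $a_{J-1}\to0$,

$$\mathrm E\|\hat h-h\|_1\to0.\tag{8}$$

**Bounds for $U_j$.** Let $G_j$ be the empirical distribution of the true coefficients at level $j$, and let χ be the characteristic function of $W$. Then $\mathrm E\hat\chi_j=\chi\chi_{G_j}$.

Let $\mathcal E$ be the event that, for every active $j$ and every $t\in\mathcal F_j$, both $\hat\chi_j(t)$ and $\hat\chi_{J-1}(t)$ are within $2^{-\ell/3}/4$ of their means. Hoeffding's inequality for real and imaginary parts gives

$$\mathrm P(\mathcal E^c)\le O(J^2)\exp(-2^{\sqrt J/3}/64)=o(2^{-J}).\tag{9}$$

Fix $A>\varepsilon$, assume that $\mathcal E$ occurs, and consider an active level with $a_j\le A$. For large $J$, uniformly over these levels, $K\ge\max(A,2)$ and

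$$|\chi_{G_{J-1}}(t)-1|\le a_{J-1}\le A2^{-(\ell-1)/2}\le2^{-\ell/3}/4,\qquad t\in\mathcal F_j.$$

Thus $|\hat\chi_{J-1}-\chi|\le2^{-\ell/3}/2$ on $\mathcal F_j$, and $G_j\in\mathcal G_j$. The frequencies tend to zero uniformly, so eventually $|\hat\chi_{J-1}|\ge1/2$ on $\mathcal F_j$. Consequently,

$$|\chi_G(t)-\chi_{G_j}(t)|\le4\cdot2^{-\ell/3},\qquad G\in\mathcal G_j,\quad t\in\mathcal F_j.\tag{10}$$

Put $c=\max(a_j,\varepsilon/2)$. With $\mathcal T_K$ the Chebyshev polynomial of degree $K$, define

$$P(x)=\mathcal T_K^2\left(\frac{\sin(x/K^2)}{\sin(c/K^2)}\right).$$

This is a nonnegative trigonometric polynomial with frequencies in $\mathcal F_j$, and $P\le1$ on $[-c,c]$. By the recurrence $\mathcal T_{r+1}(z)=2z\mathcal T_r(z)-\mathcal T_{r-1}(z)$, the sum of the moduli of its coefficients is at most

$$\bigl(3/\sin(c/K^2)\bigr)^{2K}\le(12K^2/\varepsilon)^{2K}\le2^{\ell/4}.$$

The last inequality holds for large $J$ because $4K\log_2K\sim\ell/5$. Hence (10) gives $\int P\,dG\le1+4\cdot2^{-\ell/12}\le2$ for every $G\in\mathcal G_j$.

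If $c<b\le|x|\le K$, the ratio of sines has modulus at least $1+(b-c)/(2c)$. Also $\mathcal T_K(1+u)\ge1+K^2u$ for $u\ge0$, by convexity. It follows that

$$U_j(b)\le\frac{8c^2}{K^4(b-c)^2},\qquad b>c.\tag{11}$$

**Summation over levels.** We divide the levels into three groups. Those with $a_j>A$ are covered by (2).

At levels with $a_j\le\varepsilon/2$, no error occurs on $\mathcal E$. Such a level is either inactive or has $U_j(\varepsilon)\le8/K^4\le1/K$ by (11), and in both cases it is estimated by zero.

The middle levels, where $\varepsilon/2<a_j\le A$, satisfy $j=j_*+O(1)$. They are active for large $J$, and $K^2\asymp1/\Delta_J$ there. For such a level, let $L_j(b)$ be the fraction of errors made by $\delta_{\hat h,b}$. Conditionally on level $J-1$, it is an average of $2^j$ independent indicators, with mean at most

$$p_{\hat h}(b)+1/J+\|\hat h-h\|_1+G_j(|x|>b).$$

The largest deviation from this conditional mean, over $b\in\mathcal B$, has expectation at most $J^32^{-j/2}=o(1)$.

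On $\mathcal E$ we have $G_j(|x|>b)\le U_j(b)$ for all $b$. If the level is estimated by zero, its fraction of errors is therefore at most $1/K$. Otherwise we use the minimizing property of $\hat b_j$. Together with (8), (9) and (11), this bounds the expected fraction $e_j$ of errors of $\hat\mu$ at level $j$:

$$e_j\le p(b)+\frac{8A^2}{K^4(b-a_j)^2}+o(1),\qquad b\in\mathcal B,\quad b>a_j.$$

Let $a_j'$ be bounded numbers such that $(a_j'-a_j)/\Delta_J\to\infty$ uniformly over the middle levels. Choose the largest $b\in\mathcal B$ not exceeding $\max(a_j',\varepsilon)$. The grid step is $o(\Delta_J)$, so $e_j\le p(a_j')+o(1)$. Adding the three groups gives

$$2^JR_J(\hat\mu;C)\le\sum_{j:\,\varepsilon/2<a_j\le A}2^jp(a_j')+2n_J(\varepsilon/A)^{1/s}+o(n_J).\tag{12}$$

For any radius, we may take $a_j'=a_j(1+\eta_J)$, where $\eta_J\to0$ and $\eta_J/\Delta_J\to\infty$. For a regular radius, we may instead take

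$$a_j'=\min\{a_j+1/J,\ \varepsilon\lceil a_j/\varepsilon\rceil\},$$

and then $p(a_j')\le p(a_j)+\omega(1/J)$ by (7). In both cases we compare (12) with Theorem 2, letting first $J\to\infty$ and then $A\to\infty$.

**The irregular radii.** If $C$ is irregular, there is an $m$ such that, for every $0<\vartheta<2$, the inequality $d_J(m)\le J^{-\vartheta}$ holds infinitely often. Within a compact subset of $(0,\infty)$, this inequality confines $C$ to $O(1)$ intervals of length $O(J^{-\vartheta})$. The $r$th powers of these lengths are summable over $J$ for $r>1/\vartheta$. Hence the irregular radii have Hausdorff dimension at most $1/2$.

For rational γ, the exponents $J/2-js$ lie in a discrete subgroup of $\mathbf R$. Thus $d_J(m)$ is either zero or bounded away from zero, and it can vanish only for countably many $C$. This completes the proof of the next theorem.

**Theorem 3.** *The randomized estimator $\hat\mu$, which does not depend on $h$, γ or $C$, has the following properties for every density $h$ with unbounded support and all $\gamma,C>0$. If $\eta_J\to0$ and $\eta_J/\Delta_J\to\infty$, then*

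$$R_J(\hat\mu;C)\le(1+o(1))\,R_J^*\bigl(C(1+\eta_J)\bigr).\tag{13}$$

*In particular, $R_J(\hat\mu;C)\asymp v_J$. If $C$ is regular, then*

$$R_J(\hat\mu;C)\sim R_J^*(C).$$

*For each γ, the irregular radii form a set that does not depend on $h$ and has Hausdorff dimension at most $1/2$. This set is countable when γ is rational.*

## 5. EXCEPTIONAL RADII

In this section $W\sim N(0,\sigma^2)$. Call $C$ *resonant* if, for some $m_0$, we have $d_J(m_0)/\Delta_J\to0$ along an infinite set $\mathcal J$ of indices.

**One coefficient.** We first recall the form of the solution of Zeytinoglu and Mintz [5], with a short proof of the facts we need. Let $p_m$ be the minimax error probability for identifying one of the points $x_i=(2i-m-1)\varepsilon$, $1\le i\le m$, from $x_i+W$. Then

$$p(a)=p_m\quad\text{for }(m-1)\varepsilon<a\le m\varepsilon,\qquad0=p_1<p_2<\cdots\le Q(\varepsilon).\tag{14}$$

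The nearest-point test gives $p_m\le Q(\varepsilon)<1$. For $m\ge2$, a minimax test is Bayes for a least favorable prior $\pi^{(m)}$. Every weight is positive, since a point of zero weight would almost surely not be selected. Thus all $m$ error probabilities equal $p_m$.

This test selects $x_i$ on an interval $(y_{i-1},y_i)$, where $y_0=-\infty$ and $y_m=\infty$. Each interval has length at least $2\varepsilon$, because its probability under $x_i$ is at least $1-Q(\varepsilon)$. Define a continuous nondecreasing rule by $\delta(y)=x_i+\varepsilon+y-y_i$ for $|y-y_i|\le\varepsilon$, $i<m$, and make it constant on the remaining intervals.

If $x=x_i+u$ with $|u|\le\varepsilon$, then $|\delta(y)-x|\le\varepsilon$ on $(y_{i-1}+u,y_i+u)$. Hence $p(m\varepsilon)\le p_m$. Stretching $\pi^{(m)}$ by a factor decreasing to one gives $p(a)\ge p_m$ for $a>(m-1)\varepsilon$.

Finally, merge the last two decisions of the test for $m+1$ points. On the first $m$ points, all error probabilities are at most $p_{m+1}$ and one is smaller. Averaging with the weights of $\pi^{(m)}$ gives $p_m<p_{m+1}$, which proves (14).

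**A comparison of three problems.** Let $m\ge2$, $X\sim\pi^{(m)}$ and $Y=X+W$. Let $\hat X$ be the posterior mode, and let Γ be the difference between the two largest posterior probabilities. Ties occur at only finitely many values of $Y$, so

$$w_m(t):=\mathrm P(\Gamma\le t)\to0\quad\text{as }t\downarrow0.$$

Take $A\ge(m-1)\varepsilon$, $\eta>0$ and $1-\eta\le\lambda\le1$. Put

$$z^0(x)=\lambda x,\qquad z^\pm(x)=(1+\eta)x\pm3A\eta.$$

For any randomized rule δ, write $e^v=\mathrm P(|\delta(Y)-z^v(X)|>\varepsilon)$, where $v\in\{0,+,-\}$. We claim that, for every $t>0$,

$$e^0\ge p_m-\frac{e^++e^--2p_m}{t}-w_m(t).\tag{15}$$

Let $I=[\delta(Y)-\varepsilon,\delta(Y)+\varepsilon]$ and $E^\pm=\{z^\pm(\hat X)\notin I\}$. For either sign, $I$ contains at most one of the points $z^\pm(x_i)$. Conditioning on $Y$ and $I$ gives $e^\pm-p_m\ge\mathrm E\,\Gamma\mathbf 1(E^\pm)$. Therefore

$$\mathrm P(E^+\cup E^-)\le(e^++e^--2p_m)/t+w_m(t).$$

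Outside this union, $I$ contains no point $z^0(x_i)$ with $x_i\ne\hat X$. Indeed, $x_i>\hat X$ implies $z^0(x_i)-z^-(\hat X)\ge2\varepsilon+A\eta$, and the other case is symmetric. Thus $1-e^0\le1-p_m+\mathrm P(E^+\cup E^-)$, which proves (15).

**Indistinguishable priors.** Let $C$ be resonant, and let $J\to\infty$ along $\mathcal J$. Put $u=m_0\varepsilon$, and choose $j_0$ and λ so that $a_{j_0}=u-d_J(m_0)=\lambda u$. Then $j_0=j_*+O(1)$. Set

$$\eta=1-\lambda+J^{-3}=o(\Delta_J),\qquad u_l=2^{-ls}u,\qquad m_l=\lfloor u_l/\varepsilon\rfloor+1.$$

Here $m_l$ is indexed by the level offset $l$, so its value at $l=0$ is $u/\varepsilon+1$. By Theorem 2, left-continuity and (14),

$$2^{J-j_0}R_J^*(C)\to\Phi(u),\qquad\Phi(u+)=\sum_{l:\,u_l\ge\varepsilon}2^lp_{m_l}>\Phi(u).\tag{16}$$

The inequality is strict because $p$ jumps at $u$.

Fix a positive integer $L$. Let $\Lambda=\{l\ge-L:\ u_l\ge\varepsilon\}$, $A=u_{-L}$ and $M=\lceil4J/\ln J\rceil$. Take $l\in\Lambda$ and an atom $x$ of $\pi^{(m_l)}$, and write $a=a_{j_0+l}=\lambda u_l$. Then $|z^0(x)|\le a$ and $|z^\pm(x)-z^0(x)|\le5A\eta$.

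For polynomials $P$ of degree at most $M$, Markov's inequality states that $\|P'\|\le(M^2/a)\|P\|$ in the supremum norm on $[-a,a]$. Iterating it in Taylor's formula gives

$$|P(z^\pm(x))-P(z^0(x))|\le\bigl(e^{5A\eta M^2/a}-1\bigr)\|P\|=o(1)\|P\|.$$

By the Hahn–Banach and Riesz theorems, these differences equal $\int P\,d\xi^\pm$ for signed measures $\xi^\pm$ on $[-a,a]$ of total variation $o(1)$. Put $\xi^0=0$ and $\zeta=|\xi^+|+|\xi^-|$. Writing $[z]$ for the unit mass at $z$, define

$$\nu^v_{l,x}=\frac{[z^v(x)]-\xi^v+\zeta}{1+\zeta(\mathbf R)},\qquad v\in\{0,+,-\}.$$

These are probability measures with the same first $M$ moments. Each gives mass $1-o(1)$ to its point $z^v(x)$, and for large $J$ all are supported in $[-2A,2A]$.

We now use the Hermite expansion

$$h(y-z)=h(y)\sum_{r\ge0}\mathrm{He}_r(y/\sigma)\frac{(z/\sigma)^r}{r!},\qquad\mathrm E|\mathrm{He}_r(W/\sigma)|\le\sqrt{r!}.$$

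It shows that the convolutions of these three measures with $h$ differ in $L^1$ by at most

$$2\sum_{r>M}\frac{(2A/\sigma)^r}{\sqrt{r!}}=e^{-(2+o(1))J}=o(2^{-J}).\tag{17}$$

Define a prior $\Pi^v$ on arrays as follows. Independently for each $j=j_0+l$, $l\in\Lambda$, and each $k$, draw $X_{j,k}\sim\pi^{(m_l)}$ and then $\mu_{j,k}\sim\nu^v_{l,X_{j,k}}$. Set all other coefficients to zero.

The prior $\Pi^0$ is supported on $\Theta_J(C)$. For every fixed $C'>C$, the priors $\Pi^\pm$ are eventually supported on $\Theta_J(C')$. By (17), the three joint laws of the arrays $(X,Y)$ are within $o(1)$ of each other in total variation.

**The lower bound.** Let $\tilde\mu$ be asymptotically minimax at radii $C'>C$ arbitrarily close to $C$. Fix an index $(j,k)$ with $j-j_0\in\Lambda$. In the model with prior $\Pi^0$, replace $Y_{j,k}$ by $X_{j,k}+W_{j,k}$. This changes the law of $(X,Y)$ by $o(1)$, uniformly in the index.

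The other observations are independent of $(X_{j,k},Y_{j,k})$, so $\tilde\mu_{j,k}$ is now a randomized scalar rule. Denote its error probabilities in (15) by $e^v_{j,k}$. By the preceding comparisons, its Bayes error under $\Pi^v$ is $e^v_{j,k}+o(1)$, again uniformly.

Let $S^v=2^{-j_0}\sum e^v_{j,k}$, where the sum runs over these indices. Then

$$2^{J-j_0}R_J(\tilde\mu;C)\ge S^0-o(1).$$

At each of the radii $C'$, Theorem 2 gives $\limsup S^\pm\le\Phi(uC'/C)$. Hence $\limsup S^\pm\le\Phi(u+)$. Also $\sum_{l\in\Lambda}2^lp_{m_l}\ge\Phi(u+)-2^{-L}$. Summing (15), we obtain

$$\liminf 2^{J-j_0}R_J(\tilde\mu;C)\ge\Phi(u+)-2^{-L}-\frac{2^{1-L}}t-\sum_{l:\,u_l\ge\varepsilon}2^lw_{m_l}(t).$$

Let $L\to\infty$ and then $t\downarrow0$. By dominated convergence, the right-hand side tends to $\Phi(u+)$.

This bound applies to $\hat\mu$, since regular radii are dense. In the other direction, (13) gives $\limsup2^{J-j_0}R_J(\hat\mu;C)\le\Phi(u+)$.

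**Existence of resonant radii.** For rational γ, take $C=\varepsilon$. The equation $J=(2\gamma+1)j$ has infinitely many positive integer solutions, and each gives $d_J(1)=0$.

For irrational γ, fix any positive sequence $\eta_J=o(\Delta_J)$. Every tail of the sequence $J/2$ is dense modulo $s$. Hence, for each large $J_0$, the radii satisfying

$$\varepsilon\eta_J<d_J(1)<\varepsilon\eta_J+J^{-3}\tag{18}$$

for some $J\ge J_0$ form a dense open set. By Baire's theorem, (18) holds infinitely often for a dense set of radii, all of which are resonant.

Along the indices in (18), both $a_{j_0}$ and $a_{j_0}(1+\eta_J)$ tend to ε from below. Thus $R_J^*(C(1+\eta_J))\sim R_J^*(C)$ along them. By (2) and (7), the same equivalence holds along all $J$ at every regular radius. An estimator satisfying (13) at all radii with this $\eta_J$ would therefore contradict the lower bound just proved. We have established the following.

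**Theorem 4.** *Let the noise be Gaussian, and suppose that $d_J(m)/\Delta_J\to0$ along an infinite set $\mathcal J$ for some $m$. Every estimator $\tilde\mu$ that is asymptotically minimax at radii $C'>C$ arbitrarily close to $C$ satisfies*

$$\liminf_{J\in\mathcal J}\frac{R_J(\tilde\mu;C)}{R_J^*(C)}\ge\frac{\Phi(m\varepsilon+)}{\Phi(m\varepsilon)}>1,$$

*even if γ and σ are known. For $\hat\mu$, the ratio converges to this bound along $\mathcal J$.*

*For every γ, no estimator is asymptotically minimax at all radii. For irrational γ and any positive sequence $\eta_J=o(\Delta_J)$, no estimator satisfies (13) at all radii.*

Theorems 3 and 4 leave the exact adaptive constant open at radii that are neither regular nor resonant. There are no such radii when γ is rational.

## 6. EXAMPLES

**Optimal thresholds.** Consider the tails studied in [1]:

$$Q(x)\asymp x^\alpha e^{-\theta x^\beta}\quad\text{as }x\to\infty,$$

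where $\theta,\beta>0$, or $\theta=0$ and $\alpha<0$. For these tails, $D_J^{(h)}(T)$ can be replaced by $2^JQ(T)$ in both criteria of Theorem 1.

In one direction, $D_J^{(h)}(T)\ge2^{J-1}Q(T)$. In the other, let $T\to\infty$. If $\theta>0$, levels with $a_j\le T^{-\beta}$ satisfy $Q(T-a_j)\asymp Q(T)$. By (2), the remaining levels contribute $O(n_JT^{\beta/s}Q(T-\varepsilon))=o(n_J)$. If $\theta=0$, it suffices to note that $Q(T-\varepsilon)\asymp Q(T)$.

Put $N_J=2^{2\gamma J/(2\gamma+1)}$. For $\theta>0$, a hard threshold $T_J$ gives the optimal order if and only if

$$\theta T_J^\beta-\ln N_J-\frac\alpha\beta\ln\ln N_J$$

is bounded below. It gives the best thresholding constant if and only if this expression tends to $+\infty$. For soft thresholding, replace $T_J$ by $T_J+\varepsilon$.

For $\theta=0$ and either rule, the corresponding conditions are that $T_JN_J^{-1/|\alpha|}$ is bounded away from zero and that it tends to infinity. Thus the smallest order of an order-optimal threshold is exactly $N_J^{1/|\alpha|}$. This order was left undetermined in [1].

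**The gain over thresholding.** For Gaussian noise, $p_2=Q(\varepsilon)/2$. Theorems 1 and 2 and relation (14) give, for large $J$,

$$\frac{Q(\varepsilon)}2\le\frac{R_J^*(C)}{\inf_TR_J^{(h)}(T)}\le Q(\varepsilon).$$

For $\varepsilon=3\sigma$ and a regular radius, the loss of $\hat\mu$ is therefore asymptotically at least 370 times smaller than that of the best common threshold.

**Hölder balls.** Consider a ball of 1-periodic functions in the usual Hölder norm of order γ. Use periodized compactly supported orthonormal wavelets with at least $\lceil\gamma\rceil$ continuous derivatives and vanishing moments, and with scaling function φ. By (1), the coefficient arrays lie in some $\Theta_J(C)$.

Conversely, take an array in $\Theta_J(c)$ supported on one level $j$, and put

$$g=2^{-J/2}\sum_k\mu_{j,k}\psi_{j,k},\qquad f(x)=\int g(x+2^{-J}y)\varphi(y)\,dy.$$

Then $f(k2^{-J})=2^{J/2}\langle g,\varphi_{J,k}\rangle$, so the discrete wavelet transform of the samples of $f$ is exactly this array. Moreover, $\|f^{(r)}\|_\infty=O(c\,2^{j(r-\gamma)})$ for $r\le\lceil\gamma\rceil$. Hence $f$ lies in the ball for a sufficiently small $c$ that does not depend on $j$ or $J$.

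Fix $a$ with $p(a)>0$, and choose $j$ so that $a\le c\,2^{J/2-js}<2^sa$. The product-prior argument of Section 3 gives the lower bound $2^{j-J}p(a)\asymp v_J$. Thus, on the Hölder ball as well, the least thresholding loss, the minimax loss and the loss of $\hat\mu$ all have the exact order $2^{-2\gamma J/(2\gamma+1)}$.
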